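\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bF}{\bar F}

\begin{document}

\title{Optimal Auctions with Information Disclosure\\ and Costly Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller chooses both the rules of an auction and what bidders privately learn about their independent, identically distributed values, before and during the sale. Before taking part, each bidder can covertly verify her value for a fee. We solve this problem exactly, for every fee and every number of bidders, when virtual values are strictly increasing and concave. An ascending clock auction is optimal. It reveals low values and pools high values at a moving cutoff, and it keeps the price at one fixed quantile of the remaining pool. The solution runs from Myerson's auction to full surplus extraction, which is reached at a finite fee. For smooth regular distributions on a bounded interval and convex costs of verification effort, we show that the gain over Myerson's revenue is asymptotically proportional to the square root of the cost, and we find the constant. For these distributions and small fees, the same first-order gain is attainable when bidders may verify at any moment of the sale. If the object must be sold, that additional freedom costs the seller nothing.
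\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

How should an object be sold when the seller decides what bidders learn about it, but each bidder can pay to find out her value for herself? The answer is known at two extremes. If bidders know their values, the auction of \citet{Myerson1981} is optimal. If they can learn only from the seller, she can extract the entire surplus \citep{EsoSzentes2007,BergemannWambach2015}. This paper studies the range in between.

Our starting point is \citet{Tian2026}, who adds costly private verification to the disclosure problem of \citet[henceforth BHMSW]{BHMSW2022}. BHMSW show that the seller in a second-price auction should reveal low values and pool high values. Tian shows that this policy can fail to be optimal once bidders can verify. He holds the auction fixed, and leaves open the joint choice of disclosure with reserve prices and other formats. That choice matters because the auction rules determine what verification is worth to a bidder.

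We let the seller choose everything. As in Tian's model, bidders first receive private signals and then decide whether to verify. The sale that follows may be any procedure, with any number of rounds and further private disclosure along the way. It may treat bidders asymmetrically. The seller does not observe the signals, and she cannot charge a bidder before that bidder has had the opportunity to verify.

The main result, in Section~3, is an exact solution when verification costs a fixed fee $k$. It holds for every $k>0$ if the virtual value is strictly increasing and concave, as it is for uniform, exponential, and half-normal values. The seller discloses nothing in advance and runs an ascending clock. At clock reading $\theta$, a bidder is told only whether her value exceeds $\theta$. The price attached to this reading is the number $p_\rho(\theta)>\theta$ defined by
\[
\Pr\bigl(v>p_\rho(\theta)\mid v>\theta\bigr)=\rho ,
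\]
with one constant $\rho$ for the whole auction. Thus revelation of low values and pooling of high values reappear at every instant of the optimal sale. Myerson's virtual value is replaced by
\[
\phi_\rho(v)=\frac{v-\rho\,p_\rho(v)}{1-\rho},
\]
or by a mixture of $\phi_\rho(v)$ and $v$ once the bidders' rents are exhausted.

The effects are large. With three bidders and uniform values, Myerson's auction earns about $0.531$. A second-price auction with symmetric disclosure and symmetric behavior earns at most $283/512\approx0.553$, whatever verification costs. At $k=0.0076$ the optimal auction earns $0.6624$. At $k=1/48$ it earns the full surplus of $3/4$.

The second result, in Section~4, covers the smooth strictly convex effort costs used by Tian. For a smooth regular distribution on a bounded interval and cost $\kappa c(e)$, optimal revenue exceeds Myerson's by $N\sqrt{2\kappa k_cI}+o(\sqrt\kappa)$ as $\kappa\to0$. Here $I$ is an explicit integral that does not involve the cost, and $k_c$ depends only on $c$. To first order, the cost $\kappa e^2/2$ is equivalent to a fee of $\kappa/6$.

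The third result, in Section~5, concerns timing. Suppose bidders may pay the fee at any moment of the sale. For the same smooth distributions, the first-order gain at small fees is unchanged. If the object must be sold, optimal revenue is exactly unchanged at small fees. With two bidders, compulsory sale, and strictly increasing concave virtual values, it is unchanged at every fee.

\subsection*{Related Literature}

The closest antecedent of our auction is \citet{BergemannWambach2015}. They introduce ascending disclosure, under which losers learn their values and the winner learns only a lower bound. We borrow this format. Their bidders cannot acquire information, and without initial private information they retain no surplus. Our contribution is the optimal price path and cutoff under verification, together with the proof that no other procedure does better. Joint design of mechanisms and disclosure is also studied by \citet{BergemannPesendorfer2007}, \citet{EsoSzentes2007}, and \citet{LiShi2017}. Sections~4 and~5 use disclosure that depends on the bidder's report, an instrument emphasized by Li and Shi.

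Deterring an agent from gathering information before she signs is the theme of \citet{CremerKhalil1992}. Disclosure serves as a deterrent in the single-buyer pricing model of \citet{Wang2017} and in the persuasion model of \citet{MatyskovaMontes2023}. \citet{Shi2012} studies optimal auctions with covert acquisition but without seller disclosure. \citet{CompteJehiel2007} compare formats when bidders can learn during the auction. In \citet{Ozbek2026}, the seller assigns costly experiments and outside learning is excluded.

Our upper bound retains only the deviations along one path of misreports. \citet{BalseiroBesbesCastro2024} use such path relaxations to find the order of the revenue gain from approximate incentive compatibility with one buyer. They also review the rounding argument, attributed to Nisan, that gives square-root bounds in that literature. Their constraint holds type by type. Ours holds on average, and the resulting bound is attained exactly in an equilibrium of fully rational bidders.

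Section~2 describes the model. Section~3 derives the optimal auction. Sections~4 and~5 treat convex costs and verification during the sale, and Section~6 concludes.

\section{Economic Environment and Selling Procedures}

\subsection{Values and Verification}

A seller has one object, which she values at zero, and faces $N\ge2$ risk-neutral bidders. Values $v_i$ are independent draws from a distribution $F$ on $[0,M]$, where $M\le\infty$. The mean is finite, and the density $f$ is continuous and positive on $(0,M)$. Nobody initially observes the values. Write
\[
\bF=1-F,\qquad P=\bF^{-1},\qquad g=\bF/f,\qquad \phi(v)=v-g(v).
\]
We assume throughout that $F$ is \emph{regular}, meaning that the virtual value $\phi$ is strictly increasing. The revenue curve $sP(s)$ has derivative $\phi(P(s))$ and vanishes at both ends of $[0,1]$. Hence $\phi$ has a unique zero $r_0\in(0,M)$. Myerson's revenue is $R_0=\E[\max_i\phi(v_i)_+]$.

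Each theorem uses one of two further conditions.
\begin{itemize}
\item[(C)] The virtual value is concave; equivalently, $g$ is convex.
\item[(B)] $M<\infty$, and $f$ is positive and continuously differentiable on $[0,M]$.
\end{itemize}
The uniform distribution satisfies both. Regularity and (C) also hold for gamma distributions with shape at least one, including the exponential, and for normal distributions truncated below at zero. In these cases $g(v)=\int_0^\infty f(v+u)/f(v)\,du$, and the integrand is nonincreasing and convex in $v$.

The verification technology is that of \citet{Tian2026}. A bidder privately chooses $e\in[0,1]$ at cost $c(e)$. She then learns her value with probability $e$, independently of everything else, and otherwise learns nothing. The linear case $c(e)=ke$ is a \emph{fee} $k$ for learning one's value. The fee is a resource cost and is not paid to the seller.

\subsection{Selling Procedures}

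Disclosure to bidder $i$ may use a noise variable $\xi_i$. All values and noise variables are mutually independent, and the seller observes none of them.

\begin{definition}[Selling Procedure]\label{def:procedure}
A \emph{selling procedure} is a publicly announced game with four stages.
\begin{enumerate}
\item Each bidder privately observes an initial signal, a known function of $(v_i,\xi_i)$.
\item Each bidder chooses her verification effort and privately observes the result.
\item Each bidder may leave, receiving and paying nothing.
\item The remaining bidders exchange messages with the seller in an arbitrary extensive form with well-defined outcomes. Bidder $i$ may privately observe further signals. Each is a known function of $(v_i,\xi_i)$ and of the messages she has sent and received.
\end{enumerate}
The seller's messages, the allocation, and the payments depend only on the bidders' participation decisions and messages and on the seller's own independent randomization.
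\end{definition}

The definition includes sealed-bid and dynamic auctions, reserve prices, entry fees, and the sale of information. A bidder always knows which experiment she is observing. This excludes secretly randomized experiments, which can be used to test a bidder's reports \citep{Krahmer2020}.

The seller's optimal revenue is the supremum over all procedures and all of their Bayesian Nash equilibria with integrable payments. We say that \emph{the object must be sold} when the seller is restricted to equilibria in which it is sold with probability one, as it is in BHMSW and \citet{Tian2026}.

Fix a procedure, an equilibrium, and a bidder $i$. Call a plan for stages 3 and 4 \emph{blind} if it ignores her signals and her verification result. It may randomize and respond to the seller's messages. Against the others' equilibrium strategies, a blind plan yields a winning probability $q$ and an expected payment $t$ that do not depend on $(v_i,\xi_i)$. Let $\mathcal M_i$ be the set of these pairs, and put
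\[
U_i(v)=\sup_{(q,t)\in\mathcal M_i}(qv-t).
\]

\begin{lemma}[Imitation]\label{lem:imitation}
Bidder $i$'s equilibrium winning probability and expected payment, conditional on $v_i$ and on any of her other private variables from stages 1 and 2, almost surely form a pair in $\mathcal M_i$. The function $U_i$ is finite, nonnegative, and convex, with slopes in $[0,1]$. A bidder who has learned $v_i$ can secure $U_i(v_i)-\varepsilon$, gross of verification costs, for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Fix values of the conditioning variables. The bidder can draw fictitious values of her remaining private variables, including $\xi_i$, from their conditional distribution. She can then compute the signals that this fictitious bidder would see, and send the messages that this bidder would send. The plan is blind and yields the required pair.

Leaving gives $(0,0)\in\mathcal M_i$, so $U_i\ge0$. Every blind plan is a feasible deviation, so $-t$ is bounded above on $\mathcal M_i$. Thus $U_i$ is a finite supremum of affine functions with slopes in $[0,1]$. For the last claim, choose a nearly optimal blind plan at each point of a fine countable grid of values.
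\end{proof}

\section{The Optimal Auction with a Verification Fee}

In this section $c(e)=ke$ with $k>0$. We bound the revenue of every procedure, and then construct an auction that attains the bound.

\subsection{Virtual Values and a Revenue Bound}

For $\rho\in(0,1]$, let $p_\rho(v)=P(\rho\bF(v))$. A fraction $\rho$ of the values above $v$ lie above $p_\rho(v)$. For $\rho<1$ and $\alpha\in[0,1]$, define
\[
\phi_\rho(v)=\frac{v-\rho\,p_\rho(v)}{1-\rho},\qquad
J_{\rho,\alpha}(v)=\alpha\phi_\rho(v)+(1-\alpha)v .
\]
Myerson's virtual value is the slope of the revenue curve \citep{BulowRoberts1989}, and $\phi_\rho$ is the slope of a chord. With $s=\bF(v)$,
\begin{equation}\label{eq:chord}
\phi_\rho(v)=\frac{sP(s)-\rho sP(\rho s)}{s-\rho s}
=\frac1{1-\rho}\int_\rho^1\phi(P(ys))\,dy .
\end{equation}
Hence $J_{\rho,\alpha}$ is continuous and strictly increasing on $[0,M)$, and $J_{\rho,\alpha}(0)\le0<J_{\rho,\alpha}(r_0)$.

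\begin{proposition}[Revenue bound]\label{prop:bound}
In an equilibrium of any procedure, let $q_i(v)$ and $t_i(v)$ be bidder $i$'s winning probability and expected payment given $v_i=v$. For all $\rho\in(0,1)$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:individual}
\E[t_i]\le\E[q_iJ_{\rho,\alpha}]+\frac{\alpha k}{1-\rho}.
\end{equation}
The inequality is strict if she verifies with positive probability. Consequently, revenue is at most
\begin{equation}\label{eq:bound}
\mathcal V_k(\rho,\alpha)=\E\Bigl[\max_iJ_{\rho,\alpha}(v_i)_+\Bigr]+\frac{N\alpha k}{1-\rho}.
\end{equation}
If the object must be sold, the bound holds without the positive part.
\end{proposition}

\begin{proof}
Drop the index $i$, and let $\bar e$ be the bidder's expected effort. If $w$ has distribution $F$, then $\bF(p_\rho(w))$ is uniform on $[0,\rho]$. Thus $p_\rho(w)$ is distributed as a value conditional on lying in the top fraction $\rho$. By Lemma~\ref{lem:imitation},
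\begin{equation}\label{eq:path}
\E[U(v)]\ge\rho\,\E[U(p_\rho(w))]\ge\rho\,\E[q(w)p_\rho(w)-t(w)].
\end{equation}
The bidder could verify with certainty, so $\E[qv-t]-k\bar e\ge\E[U]-k$. Combining the two inequalities gives
\[
\E[t]\le\E[q\phi_\rho]+\frac{k(1-\bar e)}{1-\rho}.
\]
She could also leave without verifying, so $\E[t]\le\E[qv]-k\bar e$. Averaging with weights $\alpha$ and $1-\alpha$ proves \eqref{eq:individual}, strictly if $\bar e>0$. Summing over bidders and using feasibility of the allocation gives \eqref{eq:bound} and its variant.
\end{proof}

The deviation behind \eqref{eq:path} is simple. The bidder verifies and leaves unless her value is in the top fraction $\rho$. If her value is $p_\rho(w)$, she behaves as she would have behaved with value $w$.

\subsection{The Quantile Clock Auction}

\begin{definition}[Quantile Clock Auction]
The auction with cutoff $r\in[0,M)$ and parameter $\rho$ has no initial disclosure. In stage 4, each bidder faces a private clock whose reading $\theta$ rises from $r$ to $M$. At each reading she is told whether $v_i>\theta$, and she observes nothing about her rivals. After the first answer she may stay out at no cost. Otherwise she chooses when to stop her clock. The highest final reading wins, with ties broken uniformly. The winner pays $p_\rho(\theta)$, where $\theta$ is the second-highest reading, or $r$ if nobody else entered. Losers pay nothing.
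\end{definition}

A bidder is \emph{obedient} if she does not verify, enters when $v_i>r$, and stops at $\theta=v_i$. Against obedient rivals, the reading she must beat has distribution function
\[
Q_r(\theta)=F(\theta)^{N-1}\one\{\theta\ge r\}.
\]
Stopping at $\tau$ with value $v$ therefore yields $\int_{[r,\tau]}(v-p_\rho(\theta))\,dQ_r(\theta)$. Integrals against $Q_r$ include its atom at $r$. Define
\begin{align*}
\sigma_\rho(\theta)&=\E\bigl[(v-p_\rho(\theta))\one\{v>\theta\}\bigr],
&S(r,\rho)&=\int\sigma_\rho\,dQ_r,\\
\ell_\rho(\theta)&=\E\bigl[(p_\rho(\theta)-v)_+\one\{v>\theta\}\bigr],
&A(r,\rho)&=\int\ell_\rho\,dQ_r .
\end{align*}
An obedient bidder expects $S$. A bidder who knows her value stops when the price reaches it, and earns
\[
U(v)=\int(v-p_\rho(\theta))_+\,dQ_r(\theta).
\]
Since $\E[U]=S+A$, the gross value of verification is $A$.

An uninformed bidder might also wish to stop early. The next lemma controls this deviation.

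\begin{lemma}[Single crossing]\label{lem:crossing}
Under \textup{(C)}, if $\rho<1$ and $\sigma_\rho(\theta)\ge0$, then $\sigma_\rho(\theta')\ge0$ for all $\theta'>\theta$.
\end{lemma}

\begin{proof}
Let $\gamma(y)=\frac{d}{dy}P(e^{-y})=g(P(e^{-y}))$ for $y>0$. The right derivative of $\log\gamma$ is $g'_+(P(e^{-y}))$, which is nondecreasing. Hence $\gamma$ is log-convex. Put $y=-\log\bF(\theta)$ and $x_\rho=-\log\rho$. Conditional on $v>\theta$, the variable $-\log\bF(v)-y$ is standard exponential. Therefore
\[
\frac{\sigma_\rho(\theta)}{\bF(\theta)\,\gamma(y+x_\rho)}
=\int_0^\infty\frac{\gamma(y+x)}{\gamma(y+x_\rho)}\bigl[e^{-x}-\one\{x<x_\rho\}\bigr]dx .
\]
For $x<x_\rho$, the bracket is negative and the ratio is nonincreasing in $y$. For $x>x_\rho$, the bracket is positive and the ratio is nondecreasing in $y$. The right side is thus nondecreasing in $\theta$.
\end{proof}

\subsection{Optimality among All Selling Procedures}

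The functions $A$ and $S$ are continuous on $[0,r_0]\times(0,1]$. This follows from dominated convergence, since $p_\rho\bF\le\E[v]/\rho$. Raising $\rho$ lowers every price, so $A$ is strictly decreasing and $S$ is strictly increasing in $\rho$. At $\rho=1$ we have $A=0<S$. As $\rho\to0$, prices rise to $M$ and $S$ becomes negative. Hence there is a unique $\hat\rho(r)\in(0,1)$ at which
\begin{equation}\label{eq:rhohat}
\max\{A(r,\rho)-k,\,-S(r,\rho)\}=0,
\end{equation}
and it is continuous in $r$. It gives the highest price path at which a bidder wants neither to verify nor to leave.

\begin{theorem}[Optimal auction]\label{thm:main}
Let $F$ be regular and let verification cost a fee $k>0$. Suppose that \textup{(C)} holds, or that \textup{(B)} holds and $k$ is sufficiently small.
\begin{enumerate}
\item There are $r\in[0,r_0)$, $\rho\in(0,1)$, and $\alpha\in[0,1]$ such that, with $A$ and $S$ evaluated at $(r,\rho)$,
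\begin{equation}\label{eq:system}
J_{\rho,\alpha}(r)=0,\qquad A\le k,\qquad S\ge0,\qquad \alpha(k-A)=(1-\alpha)S=0 .
\end{equation}
\item For any such triple, obedience is an equilibrium of the quantile clock auction $(r,\rho)$. It maximizes revenue over all selling procedures and all equilibria. Optimal revenue is
\[
R^*_k=N\int p_\rho\bF\,dQ_r=\min_{\rho'\in(0,1),\ \alpha'\in[0,1]}\mathcal V_k(\rho',\alpha').
\]
\item In every optimal procedure and equilibrium, almost surely nobody verifies, and the object goes to the bidder with the highest value if that value exceeds $r$ and is otherwise unsold.
\item If the object must be sold, the quantile clock auction $(0,\hat\rho(0))$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the parameters exist.} Given $(r,\alpha)\in[0,r_0]\times[0,1]$, put $\rho=\hat\rho(r)$. Let $r'\in[0,r_0)$ be the zero of $J_{\rho,\alpha}$. Let $\alpha'$ be the point of $[0,1]$ nearest to
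\[
\alpha+A(r,\rho)-k+S(r,\rho).
\]
The map $(r,\alpha)\mapsto(r',\alpha')$ is continuous, so it has a fixed point by Brouwer's theorem. There $A\le k$ and $S\ge0$, with at least one equality, by \eqref{eq:rhohat}. If $S>0$, then $A=k$, and $\alpha'=\alpha$ forces $\alpha=1$. If $A<k$, then $S=0$, and $\alpha'=\alpha$ forces $\alpha=0$. This proves part (1). Note that every solution of \eqref{eq:system} has $\rho=\hat\rho(r)$.

\emph{Step 2: obedience is an equilibrium whenever $r\le r_0$ and $\rho=\hat\rho(r)$.} Consider a bidder who has not learned her value. Once she is told that $v\le\theta$, continuing cannot help her, because $p_\rho(\theta)>\theta$. If she stays out on being told that $v>r$, she earns at most zero. Otherwise, let $\tau$ be the reading at which she would stop if every answer were favorable. Her payoff is at most $\int_{[r,\tau]}\sigma_\rho\,dQ_r$. To show that this is at most $S$, we need
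\begin{equation}\label{eq:tail}
\int_{(\tau,M)}\sigma_\rho\,dQ_r\ge0\qquad\text{for all }\tau\in[r,M).
\end{equation}

Under (C), apply Lemma~\ref{lem:crossing}. If $\sigma_\rho(\tau)\ge0$, the integrand in \eqref{eq:tail} is nonnegative. If $\sigma_\rho(\tau)<0$, then $\sigma_\rho<0$ on $[r,\tau]$, so the integral is at least $S\ge0$.

Under (B),
\[
p_\rho(\theta)-\theta\le\frac{(1-\rho)\bF(\theta)}{\min f},\qquad
\E[v\mid v>\theta]-\theta\ge\frac{\bF(\theta)}{2\max f}.
\]
Thus $\sigma_\rho>0$ on $[0,M)$ when $\rho$ is near one. For each $\rho<1$ we have $\min_{r\le r_0}A(r,\rho)>0$, so $\hat\rho(r)\to1$ uniformly as $k\to0$. Hence \eqref{eq:tail} holds for small $k$.

In both cases an uninformed bidder earns at most $S$. Effort $e$ then yields at most $S+e(A-k)\le S$, and leaving yields $0\le S$.

\emph{Step 3: the bound is attained.} Under obedience, $q=Q_r$ and $t(w)=\int_{[0,w]}p_\rho\,dQ_r$. The formula for $U$ gives $U=0$ on $[0,p_\rho(0)]$ and $U(p_\rho(w))=q(w)p_\rho(w)-t(w)$. Both inequalities in \eqref{eq:path} are therefore equalities. Since $\E[qv-t]=S=\E[U]-A$, we obtain
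\[
\E[t]=\E[q\phi_\rho]+\frac{A}{1-\rho},\qquad \E[t]=\E[qv]-S .
\]
Average with weights $\alpha$ and $1-\alpha$, and use $\alpha A=\alpha k$ and $(1-\alpha)S=0$. This gives equality in \eqref{eq:individual}. Because $J_{\rho,\alpha}$ is strictly increasing and vanishes at $r$, the auction allocates to the bidder with the highest positive $J_{\rho,\alpha}$. Its revenue is therefore $\mathcal V_k(\rho,\alpha)$, and Proposition~\ref{prop:bound} proves part (2).

Any other optimum must also attain $\mathcal V_k(\rho,\alpha)$. This requires equality in \eqref{eq:individual} for every bidder, and an allocation that almost surely maximizes $J_{\rho,\alpha}$. Part (3) follows.

For part (4), take $r=0$ and $\rho=\hat\rho(0)$. Put $\alpha=1$ if $A=k$, and $\alpha=0$ otherwise. The same computation attains the bound without the positive part.
\end{proof}

In the optimal auction, the winner pays more than her value with probability $1-\rho$, conditional on every sale price. The distribution, the fee, and the number of bidders affect the level of this probability, but not its constancy. A bidder tolerates the risk because avoiding it is worth at most $k$ to her.

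\subsection{Reserve Prices and Full Surplus Extraction}

When bidders retain some surplus, $\alpha=1$, and the cutoff condition $\phi_\rho(r)=0$ reads $r\bF(r)=p_\rho(r)\bF(p_\rho(r))$. By \eqref{eq:chord},
\[
r<r_0<p_\rho(r).
\]
Compared with Myerson's auction, the seller then sells more often and also charges a higher minimum price. As $k\to0$, we have $\rho\to1$ and eventually $S>0$, so both numbers converge to $r_0$. At the other end, a finite fee removes all rents and all inefficiency.

\begin{corollary}[Full surplus extraction]\label{cor:full}
Assume \textup{(C)}. Let $\bar\rho$ solve $S(0,\bar\rho)=0$, and put $\bar k=A(0,\bar\rho)$. Then $R^*_k=\E[\max_iv_i]$ if and only if $k\ge\bar k$.
\end{corollary}

\begin{proof}
If $k\ge\bar k$, then $(r,\rho,\alpha)=(0,\bar\rho,0)$ solves \eqref{eq:system}. This auction is efficient and leaves no rent. Conversely, if the optimal auction of Theorem~\ref{thm:main} earns the full surplus, it has $r=0$ and $S=0$. Then $\rho=\bar\rho$ and $\bar k=A\le k$.
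\end{proof}

For later use as well, define
\[
I(r)=\int\frac{\bF(\theta)^2}{f(\theta)}\,dQ_r(\theta).
\]

\begin{corollary}[Uniform values]\label{cor:uniform}
Let $F$ be uniform on $[0,1]$, so that $I(r)=2\int_r^1(1-\theta)\theta^{N-1}d\theta$. Then $\bar k=1/(4N(N+1))$. For $0<k\le\bar k$, the optimal parameters are the unique solution, with $r\in[0,1/2)$, of
\[
\rho=\max\Bigl\{\frac12,\frac r{1-r}\Bigr\},\qquad (1-\rho)^2I(r)=2k .
\]
The price path is $p_\rho(\theta)=1-\rho(1-\theta)$, and $R^*_k=1-r^N-N\rho I(r)$.
\end{corollary}

\begin{proof}
Direct integration gives the revenue formula and
\[
S=(\rho-\tfrac12)I(r),\qquad A=\tfrac12(1-\rho)^2I(r),\qquad J_{\rho,\alpha}(v)=v-\alpha\rho(1-v).
\]
Thus $\bar\rho=1/2$ and $\bar k=I(0)/8$. With $\rho$ as stated, $(1-\rho)^2I(r)$ decreases strictly from $2\bar k$ to $0$ on $[0,1/2]$. The resulting pair solves \eqref{eq:system} with $\alpha=r/(\rho(1-r))$.
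\end{proof}

An informed bidder's expected rent in the second-price auction is $1/(N(N+1))$. A fee of one quarter of that rent therefore lets the seller take everything. The example in the introduction has $N=3$, $r=2/5$, $\rho=2/3$, and $I(r)=0.1368$.

\begin{remark}[Uniform-price auctions]
Suppose there are $K<N$ identical units and each bidder wants one. Let the $K$ highest readings win, at the price attached to the highest losing reading, or to $r$ if there is none. Replace $Q_r$ by the distribution of the larger of $r$ and the $K$th-highest rival value. In \eqref{eq:bound}, replace the maximum by the sum of the $K$ largest terms. The proof of parts (1) and (2) of Theorem~\ref{thm:main} is unchanged.
\end{remark}

\section{Convex Verification Costs}

Now let the cost be $\kappa c(e)$, where $c$ is convex and continuously differentiable on $[0,1]$, $c(0)=0$, and $c'(e)>0$ for $e>0$. If $c'(0)=0$, any positive value of information induces some effort, so the seller cannot simply deter verification. For $x>0$, define
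\[
\chi(x)=\sup_{e:\,c'(e)>0}\Bigl(1-e-\frac{x}{c'(e)}\Bigr)_+,\qquad
k_c=2\int_0^\infty\chi(x)\,dx .
\]
The function $\chi$ is nonincreasing, positive near zero, and zero for $x\ge c'(1)$. For $c(e)=e$ we get $\chi(x)=(1-x)_+$ and $k_c=1$. For $c(e)=e^2/2$ we get $\chi(x)=(1-2\sqrt x)_+$ and $k_c=1/6$.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $F$ be regular and satisfy \textup{(B)}, and put $I=I(r_0)$. As $\kappa\to0$, optimal revenue over all selling procedures under the cost $\kappa c$ equals
\[
R_0+N\sqrt{2\kappa k_cI}+o(\sqrt\kappa).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Full disclosure followed by Myerson's auction earns $R_0$. Consider, then, any procedures and equilibria with revenue at least $R_0$, along a sequence $\kappa\to0$. Fix a bidder and drop her index. Let $U'$ be the right derivative of $U$.

\emph{Step 1: revenue and mistakes.} Let $\mathcal H$ be her information when she chooses effort, including the effort $e$ itself. Let $(\tilde q,\tilde t)\in\mathcal M$ be her outcome conditional on $v$, $\mathcal H$, and failed verification. Her loss from not knowing $v$ is
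\[
D=U(v)-\tilde qv+\tilde t\ge0 .
\]
By Lemma~\ref{lem:imitation} and optimality, successful verification gives her $U(v)$. Her winning probability is then a subgradient of $U$ at $v$, and so equals $U'(v)$ almost surely. She could raise her effort while keeping her plan after failure, so
\begin{equation}\label{eq:effort}
\E[D\mid\mathcal H]\le\kappa c'(e)\qquad\text{on }\{e<1\}.
\end{equation}
Her gross payoff is $\E[U]-\E[(1-e)D]$, and $\E[U]=U(0)+\E[gU']$. Therefore
\begin{equation}\label{eq:identity}
\E[t]=\E[q\phi]+G+\E[(1-e)D]-U(0),\qquad
G=\E\bigl[g(v)(1-e)(\tilde q-U'(v))\bigr].
\end{equation}
The last two terms together are at most $\kappa c'(1)$. Also $\sum_i\E[q_i\phi]\le R_0$. It remains to bound $G$.

\emph{Step 2: a bound on $G$.} For every $x\in[0,M]$ we have $U(x)\ge\tilde qx-\tilde t$, and hence
\begin{equation}\label{eq:loss}
D\ge\int_v^x(\tilde q-U'(y))\,dy .
\end{equation}
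Let $b(z)=\sup\{x\in[0,M]:U'(x)<z\}$, with $\sup\emptyset=0$. Maximizing \eqref{eq:loss} over $x\ge v$ gives
\[
D\ge\int_v^M(\tilde q-U'(y))_+\,dy=\int_0^{\tilde q}(b(z)-v)_+\,dz .
\]
Moreover, $\tilde q-U'(v)\le\int_0^{\tilde q}\one\{v\le b(z)\}\,dz$.

Let $\Omega$ be the event that $e<1$ and $c'(e)>0$. Its complement contributes nothing to $G$. Indeed, if $c'(e)=0$, then \eqref{eq:effort} gives $D=0$ and so $\tilde q=U'(v)$ almost surely. By \eqref{eq:effort} again, $\E[\one_\Omega D/(\kappa c'(e))]\le1$. For any fixed $\nu>0$ it follows that
\begin{align*}
G&\le\nu\sqrt\kappa+\E\Bigl[\one_\Omega\int_0^{\tilde q}\one\{v\le b(z)\}
\Bigl(g(v)(1-e)-\frac{\nu(b(z)-v)}{\sqrt\kappa\,c'(e)}\Bigr)dz\Bigr]\\
&\le\nu\sqrt\kappa+\int_0^1\!\!\int_0^{b(z)}\bF(v)\,
\chi\Bigl(\frac{\nu(b(z)-v)}{\sqrt\kappa\,g(v)}\Bigr)dv\,dz .
\end{align*}
The last integrand vanishes unless $b(z)-v=O(\sqrt\kappa)$. On that range, $\bF(v)\le\bF(b(z))+o(1)$ and $g(v)\le g(b(z))+o(1)$ uniformly. Since $\chi$ is nonincreasing with integral $k_c/2$,
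\begin{equation}\label{eq:G}
G\le\sqrt\kappa\Bigl(\nu+\frac{k_c}{2\nu}\int_0^1(\bF g)(b(z))\,dz+o(1)\Bigr).
\end{equation}

\emph{Step 3: the integral converges to $I$.} By \eqref{eq:identity} and \eqref{eq:G}, $\sum_i\E[q_i\phi]\to R_0$. The allocation that maximizes virtual surplus is almost surely unique, so $q\to Q_{r_0}$ in $L^1$. Taking $x=v\pm\eta$ in \eqref{eq:loss} gives, for $v\in[\eta,M-\eta]$,
\[
|\tilde q-U'(v)|\le U'(v+\eta)-U'(v-\eta)+D/\eta .
\]
Hence $\E|q-U'|\le O(\eta)+\kappa c'(1)/\eta$, which vanishes for $\eta=\sqrt\kappa$. Thus $U'\to Q_{r_0}$ in $L^1$.

The $L^1$ distance between two nondecreasing functions from $[0,M]$ to $[0,1]$ equals that between their generalized inverses. So $b$ converges in $L^1$ to the quantile function of $Q_{r_0}$, and the integral in \eqref{eq:G} tends to $I$. Taking $\nu=\sqrt{k_cI/2}$ gives $G\le\sqrt{2\kappa k_cI}+o(\sqrt\kappa)$. Summing over bidders proves the bound.
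\end{proof}

The matching procedure uses a grid of bids. A bidder first commits to the odd or the even levels of the grid, and only then learns her value. Values just below a grid point are steered to the parity of the level above them.

\begin{proof}[Proof of the lower bound]
Fix $0=x_0<\dots<x_L$ and efforts $e_l<1$ with $c'(e_l)>0$. Put
\[
\Gamma_1=\sum_{l=1}^L(1-e_l)(x_l-x_{l-1}),\qquad
\beta_l=\frac{x_l^2-x_{l-1}^2}{2c'(e_l)},\qquad
\Gamma_2=\sum_{l=1}^L\beta_l .
\]
Fix $\nu>\sqrt{I\Gamma_2}$, and let $\delta=\sqrt\kappa/\nu$.

\emph{Step 1: the procedure.} Let $n=\lceil\kappa^{-2/5}\rceil$, $m=\lceil\kappa^{-1/15}\rceil$, $h=(M-r_0)/n$, and $a_j=r_0+(j-1)h$. Then $\sqrt\kappa=o(h)$ and $(mh)^2=o(\sqrt\kappa)$. The \emph{correct level} of $v$ is $j$ if $v\in[a_j,a_{j+1})$, and $0$ if $v<r_0$. For $2\le j\le n$, define the bands
\[
Z_{jl}=\bigl[a_j-\delta g(a_j)x_l,\ a_j-\delta g(a_j)x_{l-1}\bigr).
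\]
For small $\kappa$ they lie in $(a_{j-1},a_j)$, and their total probability is $o(1)$. A value in $Z_{jl}$ is assigned level $j$ and label $l$. Any other value is assigned its correct level and an independent label, equal to $l$ with probability $\beta_l/\Gamma_2$.

The initial signal consists of the label and the parity of the assigned level. For level $0$, the parity is drawn by a fair coin. In stage 4 the bidder reports a parity. She is then shown her value if the report agrees with her signal, and is shown nothing otherwise. Finally she chooses level $0$ or a level of the reported parity.

The highest chosen level is selected, with ties broken uniformly. A bidder selected at level $j$ receives the object with probability $\min\{1,j/m\}$. Let $q^j$ be the overall winning probability at level $j$, and put $\Delta_j=q^j-q^{j-1}$. A bidder who chooses level $j$ pays $T_j=\sum_{j'\le j}a_{j'}\Delta_{j'}$, with $T_0=0$.

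In the intended play, a bidder who verifies successfully obtains her correct level. Any other bidder reports truthfully and chooses her assigned level. The numbers $q^j$ and $T_j$ depend continuously on the $2L$ efforts that follow the initial signals. We determine these efforts in Step 3, and all estimates are uniform in them.

\emph{Step 2: the increments.} A rival chooses a level below $j$ with probability $H_j=F(a_j)+O(\sqrt\kappa)$. Level $j\ge1$ is selected with probability equal to the average of $u^{N-1}$ over $[H_j,H_{j+1}]$. This average is $F(a_j+h/2)^{N-1}+O(\sqrt\kappa)$. Hence, uniformly in $j$,
\begin{equation}\label{eq:increments}
\Delta_j=\begin{cases}
(1+o(1))\,F(r_0)^{N-1}/m,&1\le j\le m,\\
(1+o(1))\,h\,(F^{N-1})'(a_j),&m<j\le n.
\end{cases}
\end{equation}
In particular $\Delta_j>0$, and $\Delta_j\le2\Delta_{j-1}$ for $j\ge2$. The masses $\Delta_j$ placed at the points $a_j$, summed over either parity, converge weakly to $\frac12dQ_{r_0}$.

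\emph{Step 3: incentives.} With value $v$, level $j$ yields $\sum_{j'\le j}(v-a_{j'})\Delta_{j'}$. This is single-peaked at the correct level, with maximum $U(v)=\sum_j(v-a_j)_+\Delta_j$. For $v\in Z_{jl}$, a truthful report makes the correct level $j-1$ unavailable. Level $j$ is then best, since its advantage over level $j-2$ is
\[
(v-a_{j-1})\Delta_{j-1}-(a_j-v)\Delta_j\ge\bigl(h-O(\sqrt\kappa)\bigr)\Delta_{j-1}>0 .
\]
The loss relative to $U(v)$ is $(a_j-v)\Delta_j$.

Each initial signal with label $l$ has probability $\beta_l/(2\Gamma_2)+o(1)$. By Step 2, the expected loss conditional on that signal is
\begin{equation}\label{eq:condloss}
(1+o(1))\,\frac{2\Gamma_2}{\beta_l}\cdot\frac{\delta^2(x_l^2-x_{l-1}^2)}{2}\cdot\frac I2
=(1+o(1))\,\frac{I\Gamma_2}{\nu^2}\,\kappa c'(e_l)<\kappa c'(e_l).
\end{equation}
Thus an uninformed bidder who reports truthfully earns $\E[U\mid\text{signal}]-O(\kappa)$. If she lies or leaves, she earns at most $U(\E[v\mid\text{signal}])$. Each posterior converges weakly to $F$, and $U$ converges uniformly to $\int_0^vQ_{r_0}(y)\,dy$, which is convex and not affine. The Jensen gap is therefore bounded away from zero, and truthful reporting is optimal.

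The value of successful verification is the conditional loss in \eqref{eq:condloss}. It is continuous in the effort vector, and the set of optimal efforts is an interval. Kakutani's theorem gives an effort vector that is a best response to itself. Fixing the payments $T_j$ at this vector, we obtain an equilibrium. By \eqref{eq:condloss}, effort after label $l$ is at most $e_l$.

\emph{Step 4: revenue.} If the highest value is below $r_0$, the object is unsold. With probability $O(mh)$ it lies in $[r_0,r_0+mh]$, and the loss of virtual surplus is then $O(mh)$. Otherwise the object is sold, and it can be misallocated only if the two highest values are within $2h$. That event has probability $O(h)$ and costs $O(h)$. Hence $N\E[q\phi]=R_0-o(\sqrt\kappa)$.

In \eqref{eq:identity} we have $U(0)=0$, $D\ge0$, and
\[
G\ge\sum_{j\ge2}\Delta_j\sum_l(1-e_l)\int_{Z_{jl}}\bF(v)\,dv=(1+o(1))\,\delta I\Gamma_1 .
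\]
Letting $\nu\downarrow\sqrt{I\Gamma_2}$, the lower limit of the optimal gain divided by $\sqrt\kappa$ is at least $N\Gamma_1\sqrt{I/\Gamma_2}$. Finally,
\[
\frac{\Gamma_1^2}{\Gamma_2}\ge4(\Gamma_1-\Gamma_2)
=4\sum_l\int_{x_{l-1}}^{x_l}\Bigl(1-e_l-\frac{x}{c'(e_l)}\Bigr)dx .
\]
Choose $x_1,\dots,x_L$ finely in the interval where $\chi>0$, and choose $e_l$ nearly attaining $\chi(x_l)$. Up to an arbitrarily small error, the sum is then at least a lower Riemann sum for $\int\chi=k_c/2$. This gives the constant $N\sqrt{2k_cI}$.
\end{proof}

The labels sort overbidding by its severity. A bidder whose possible mistake is slight can be given little reason to verify, while one whose possible mistake is larger is allowed to verify more. The function $\chi$ records the best such compromise at each size of mistake.

\section{Verification during the Sale}

So far verification precedes the sale, as it must when an appraisal takes time. Suppose now that a bidder can pay $k$ and learn her value at any moment. She can then collect the seller's information first, and verify only if it is encouraging. Let $R^{\rm any}_k$ denote optimal revenue under this timing.

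\begin{theorem}[Robustness to timing]\label{thm:any}
Let $F$ be regular, and let bidders verify at any moment for a fee $k$.
\begin{enumerate}
\item Under \textup{(B)}, $R^{\rm any}_k=R_0+N\sqrt{2kI(r_0)}+o(\sqrt k)$ as $k\to0$.
\item Suppose the object must be sold and $N=2$. Under the hypotheses of Theorem~\ref{thm:main}, the quantile clock auction $(0,\hat\rho(0))$ remains optimal.
\item Suppose the object must be sold, \textup{(B)} holds, and $k$ is sufficiently small given $F$ and $N$. Then optimal revenue is exactly that of part (4) of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
A bidder can still verify at the outset and imitate any value. Proposition~\ref{prop:bound} therefore remains valid, with $\bar e$ the probability of verifying. In each part, it suffices to attain the stated revenue.

\emph{Part (1).} The bound gives $R^{\rm any}_k\le R_k^*$ for small $k$, and Theorem~\ref{thm:sqrt} gives the expansion of $R_k^*$. Use the procedure in the proof of that theorem, with $c(e)=e$ and $\kappa=k$. After a truthful report, the bidder learns her value for free. Verifying before the report, or after a false one, yields at most her conditional expectation of $U$ less $k$. By \eqref{eq:condloss}, this is below her equilibrium payoff.

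\emph{Part (2).} Since $v\bF(v)=\int_v^M\phi\,dF$, we have $(\bF g)(v)=\int(\phi(x)-\phi(v))_+\,dF(x)$, which is decreasing in $v$. The substitution $x=P(y\bF(\theta))$ gives
\[
\ell_\rho(\theta)=\int_\theta^{p_\rho(\theta)}\bigl(\bF(\theta)-\bF(x)\bigr)dx
=\int_\rho^1\frac{1-y}{y^2}\,(\bF g)\bigl(P(y\bF(\theta))\bigr)\,dy .
\]
So $\ell_\rho$ is decreasing. With two bidders, $Q_0=F$. Verification after an unfavorable answer is useless. A plan to verify at reading $\tau$, if all answers have been favorable, yields at most
\[
S+\int_\tau^M\ell_\rho\,dF-k\bF(\tau)\le S+\bF(\tau)(A-k)\le S .
\]
Hence obedience remains an equilibrium.

\emph{Part (3).} By part (2), we may take $N\ge3$. Let $\rho=\hat\rho(0)$ and $Q=F^{N-1}$. As $k\to0$ we have $\rho\to1$, so $S>0$ and $A=k$. In the clock auction, reading $\theta$ gives value $v$ the payoff $u(v,\theta)=\int_0^\theta(v-p_\rho)\,dQ$. The loss from obedience is
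\[
D(v)=U(v)-u(v,v)=\int_0^v(p_\rho(\theta)-v)_+\,dQ(\theta),\qquad \E[D]=k .
\]
We split the values into finite lists, each with mean loss exactly $k$.

Uniformly in $\theta$, $p_\rho(\theta)-\theta=(1-\rho)(g(\theta)+o(1))$. Hence $D/(1-\rho)^2\to g^2Q'/2$. The convergence is uniform, including near zero because $Q'(0)=0$. As a function of the quantile $y\in[0,1]$, the ratio $d_k(y)=D(F^{-1}(y))/k$ therefore converges uniformly to a continuous function with mean one that vanishes at $y=1$.

Fix $\beta>0$ such that this limit is below $1/4$ on $[1-\beta,1]$. For $z\in[0,1]$ and $j=0,\dots,n-1$, put
\[
y_j(z)=\frac{(1-\beta)(j+z)}n,\qquad
\Sigma_k(z)=\frac{1-\beta}n\sum_{j=0}^{n-1}\bigl(d_k(y_j(z))-1\bigr).
\]
The limit of $\int_0^{1-\beta}(d_k-1)$ is at least $3\beta/4$. We can thus fix $n\ge2$ such that, for all small $k$, $\Sigma_k\ge\beta/2$ on $[0,1]$ and $d_k\le1/2$ on $[1-\beta,1]$. Define $y_n(z)$ by
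\[
\int_{1-\beta}^{y_n(z)}(1-d_k(y))\,dy=\int_0^z\Sigma_k(z')\,dz' .
\]
Because $d_k$ has mean one, $y_n$ maps $[0,1]$ onto $[1-\beta,1]$. Its derivative is at least $\beta/2$ and is bounded above, uniformly in $k$. Consecutive points of the list $y_0(z),\dots,y_n(z)$ are at least $\min\{\beta/2,(1-\beta)/n\}$ apart.

Almost every quantile belongs to exactly one list. Let the initial signal be its index $z$. The posterior weight of $y_j(z)$ is proportional to $y_j'(z)$. By construction, $\sum_{j=0}^ny_j'(z)(d_k(y_j(z))-1)=0$, so $\E[D\mid z]=k$.

In stage 4 the bidder reports an index. She is shown her value if the report is true, and nothing otherwise. She must then submit a reading from the values on the reported list. Allocation and payment follow the rules of the clock auction.

After a true report, she submits her own value. Indeed, for another value $v'$ on the list, $u(v,v)-u(v,v')$ converges uniformly to $\int_{v'}^v(v-\theta)\,dQ(\theta)$, which is bounded away from zero by the spacing. Truthful reporting therefore yields $\E[U\mid z]-k$. Verification at any moment yields no more.

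Lying without verifying, or leaving, yields at most $U(\E[v\mid z])$. The function $U$ converges uniformly to the strictly convex function $\int_0^vQ(y)\,dy$. The posterior has separated points with weights bounded away from zero. The Jensen gap thus exceeds $k$ for small $k$. The procedure reproduces the allocation and payments of the clock auction.
\end{proof}

\begin{remark}[Scope]
The exact solution requires a fixed fee. For strictly convex costs, we have determined revenue only to first order. With verification during the sale, the exact optimum remains open outside parts (2) and (3) of Theorem~\ref{thm:any}. We also do not characterize optimal disclosure when the seller is confined to the second-price auction.
\end{remark}

\section{Conclusion}

Verification can overturn the policy of revealing low values and pooling high values when the auction is held fixed. When the seller also designs the auction, the policy returns in dynamic form. With a fee for verification before the sale, and strictly increasing concave virtual values, it is optimal to raise the pooling cutoff continuously and to price at a fixed quantile of the pool. The solution has only two parameters, and it connects Myerson's auction to full surplus extraction.

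The results also show that the ability to verify gives bidders limited protection. For smooth regular distributions on a bounded interval, the seller's gain is of the order of the square root of the verification cost, and so is much larger than that cost when the cost is small. Privately known fees and bidders with initial private information are natural next cases.

\end{document}
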